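# Learning from Refutation, Greedily

Claude

*Autonomous unpublished manuscript*

## Abstract

Vadhan (COLT 2017) proved that a concept class $\mathcal P$ is efficiently PAC learnable exactly when one can efficiently refute systems of equations from its dual class that have random right-hand sides. His construction of the learner combines Yao's next-bit predictor with Schapire's boosting theorem. We give a direct proof that invokes neither result. The learner repeatedly bets against the equation that the refuter finds most suspicious, and one averaging inequality shows that it rarely loses. The only outside fact we use is Hoeffding's inequality.

The proof also sharpens the theorem: a refuter using $n$ equations yields a learner using $O(n^2)$ examples.

## 1. Introduction

Vadhan (2017) characterized efficient PAC learning in terms of *random-right-hand-side (RRHS) refutation*, the task of telling satisfiable systems of equations from systems whose right-hand sides are coin tosses. Following Daniely, Linial, and Shalev-Shwartz (2014), he showed that a learner with $m$ examples gives a refuter with $O(m)$ equations. His main contribution was the converse, that a refuter with $n$ equations gives a learner with $\mathrm{poly}(n)$ examples.

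The proof of the converse has two stages. The hybrid argument of Yao (1982) produces a predictor that is slightly better than random guessing, and the boosting theorem of Schapire (1990) makes it accurate. Every later treatment that we know of also passes through such a weak predictor. These include the exposition of Goldberg, Nanashima, and Oliveira (2026) and the agnostic versions of Kothari and Livni (2018) and Li, Ren, and Zhong (2026). The same holds for the related results on consistency oracles by Helmbold and Warmuth (1995) and Daskalakis and Golowich (2024).

In this paper, we show that the weak predictor is unnecessary. Our learner shuffles the challenge into its sample, covers up all the labels, and guesses them one at a time. At each step it finds the equation that, appended to its past mistakes, makes refutation most likely, and it guesses that this equation is false. Because the choice is greedy, a mistake barely lowers the probability of refutation. But every mistake is a true equation, and the refuter is unlikely to refute $n$ true equations. So mistakes are rare, and by symmetry the challenge is unlikely to be one of them. There is no reweighting of examples, no vote among hypotheses, and no uniform convergence bound.

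The resulting learner uses fewer than $216n^2$ examples. For comparison, the two-stage proof with a standard booster makes about $n^2$ calls to a weak learner that takes about $n$ examples per call. We do not know whether $O(n)$ examples always suffice for an efficient learner.

Section 2 contains the whole proof. Section 3 extends it to arbitrary accuracy and derives the equivalence of weak and strong learning as a corollary. Section 4 describes the ideas we borrow, chiefly from self-directed learning and the container method.

## 2. Equivalence of Learning and Refutation

We use the definitions of Vadhan (2017). A function $\mathrm{Eval}:\{0,1\}^s\times\{0,1\}^t\to\{0,1\}$ defines a class $\mathcal P=\{p_x\}$ and its dual $\mathcal Q=\mathcal P^*=\{q_y\}$ by
$$p_x(y)=q_y(x)=\mathrm{Eval}(x,y).$$
A pair $(y,b)$ can thus be read either as a labelled example or as the equation $q_y(x)=b$ in the unknown $x$.

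Algorithms are randomized, may sample uniformly from $[k]=\{1,\dots,k\}$, and receive $1^s,1^t$ as implicit inputs. The parameters $m=m(s,t)$ and $n=n(s,t)$ below are positive integers and may be superpolynomial. Running time is measured against the length of the entire input.

**Definition 1** *$\mathcal P$ is* PAC learnable with sample complexity $m$ *if some polynomial-time algorithm $\mathcal A$ satisfies*
$$\Pr\big[\mathcal A\big((y_1,p_x(y_1)),\dots,(y_m,p_x(y_m)),y_{m+1}\big)=p_x(y_{m+1})\big]\ge 2/3$$
*for all $s,t,x$ and all distributions $\mathcal D$ on $\{0,1\}^t$, where $y_1,\dots,y_{m+1}$ are drawn independently from $\mathcal D$. We call $y_{m+1}$ the* challenge.

**Definition 2** *$\mathcal Q$ is* RRHS-refutable using $n$ equations *if some polynomial-time algorithm $\mathcal B$ behaves as follows on input $(y_1,b_1),\dots,(y_n,b_n)$, for all $s,t$ and all $y_1,\dots,y_n\in\{0,1\}^t$, distinct or not.*

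1. *(Soundness) If some $x$ satisfies all $n$ equations, then $\mathcal B$ outputs 1 with probability at most $1/3$.*
2. *(Completeness) If $b_1,\dots,b_n$ are independent uniform bits, then $\mathcal B$ outputs 1 with probability at least $2/3$ over these bits and its coins.*

We need the inequality of Hoeffding (1963): if $X$ is the average of $k$ independent $\{0,1\}$-valued random variables and $\gamma>0$, then each of the events $X\ge \mathrm E[X]+\gamma$ and $X\le \mathrm E[X]-\gamma$ has probability at most $e^{-2k\gamma^2}$.

The following is Theorem 5 of Vadhan (2017), with $O(n^2)$ in place of $\mathrm{poly}(n)$.

**Theorem 3** *Let $\mathcal Q=\mathcal P^*$.*

1. *If $\mathcal P$ is PAC learnable with sample complexity $m$, then $\mathcal Q$ is RRHS-refutable using $O(m)$ equations.*
2. *If $\mathcal Q$ is RRHS-refutable using $n$ equations, then $\mathcal P$ is PAC learnable with sample complexity $216n^2-1$.*

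**Proof**

**1.** This is the easy direction, and we keep Vadhan's argument. Split the input into $432$ blocks of $6m$ equations. From each block, draw $m+1$ equations uniformly with replacement. Give the first $m$ to the learner and ask it to predict the right-hand side of the last. Output 1 if it is wrong in at least $3/8$ of the blocks.

If $x$ satisfies the system, then the draws from a block are iid examples labelled by $p_x$. So each prediction is wrong with probability at most $1/3=3/8-1/24$.

Now suppose the right-hand sides are random. With probability at least $5/6$, the last position drawn from a block differs from the first $m$, and its bit is then independent of the learner's input. So each prediction is wrong with probability at least $5/12=3/8+1/24$.

In both cases the blocks are independent. By Hoeffding's inequality, the refuter errs with probability at most $e^{-2\cdot432/24^2}<1/3$.

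**2.** Let $\mathcal B$ be the refuter. Fix any $x$ and any $y_1,\dots,y_N$, and call an equation $(y,b)$ *true* if $b=p_x(y)$. Consider a game with $N$ cards, in which card $j$ shows $y_j$ and hides the label $p_x(y_j)$. In one *move*, a player who does not know $x$ chooses an unopened card, guesses its label, and opens it.

**Lemma 4** *There is a polynomial-time player that, given $\ell\ge1$ and any set $R$ of at least $6n\ell$ unopened cards, makes $\ell$ moves in $R$ with at most $n$ mistakes in expectation.*

*Proof of Lemma 4.* Each card $j\in R$ has two *candidate* equations, $(y_j,0)$ and $(y_j,1)$. This multiset of $2|R|$ candidates stays fixed as cards are opened. For a list $\sigma$ of at most $n$ equations, define
$$f(\sigma)=\Pr\big[\mathcal B(\sigma,e_{|\sigma|+1},\dots,e_n)=1\big],$$
where the $e_i$ are independent uniformly random candidates. Their right-hand sides are uniform bits independent of their left-hand sides. Therefore:

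- (i) $f(\emptyset)\ge2/3$, by completeness.
- (ii) $f(\sigma)\le1/3$ if $\sigma$ consists of $n$ true equations, by soundness.
- (iii) If $|\sigma|<n$, then $f(\sigma)$ is the average of $f(\sigma,e)$ over all candidates $e$.

The player can estimate $f$ by running $\mathcal B$, without opening any card. It starts with $\sigma=\emptyset$ and moves as follows.

> (a) Among the candidates of unopened cards, select the one $e=(y_j,b)$ with the largest estimate of $f(\sigma,e)$.
>
> (b) Guess that card $j$ has label $\neg b$. If this is a mistake, then $e$ is true; append it to $\sigma$.

If $\sigma$ ever reaches length $n$, the remaining moves are arbitrary.

Suppose first that every estimate is accurate to within $1/(12n)$, and let $e$ be the candidate selected in some move. Fewer than $\ell\le|R|/(6n)$ cards of $R$ are open, so their candidates contribute less than $1/(6n)$ to the average in (iii). Every other term of that average is at most $f(\sigma,e)+1/(6n)$, by the choice of $e$. Hence
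$$f(\sigma,e)>f(\sigma)-\frac1{3n}.\tag{1}$$
By (i) and (1), $n$ mistakes would produce a list $\sigma$ of $n$ true equations with $f(\sigma)>2/3-1/3=1/3$, contradicting (ii). So there are at most $n-1$ mistakes.

The player makes at most $2|R|\ell$ estimates. Let each be the average of $\lceil72n^2\ln(4|R|\ell^2)\rceil$ fresh runs of $\mathcal B$. By Hoeffding's inequality and a union bound, all of them are accurate except with probability at most $1/\ell$. The expected number of mistakes is therefore at most $(n-1)+\ell\cdot(1/\ell)=n$. $\square$

Now take $N=216n^2$. While at least $36n^2$ cards are unopened, apply Lemma 4 to the unopened cards with $\ell=6n$. Then guess the rest arbitrarily. The lemma is applied at most $N/(6n)$ times, so the expected number of mistakes in the whole game is at most
$$\frac N{6n}\cdot n+36n^2=\frac N3.$$

The learner receives $N-1$ labelled examples and a challenge. It puts the challenge on a uniformly random card $J$, and the examples, in order, on the other cards. It runs the player until the player makes a guess for card $J$, and outputs that guess. It can do this in polynomial time, since it knows the label of every card opened before then.

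For the analysis, imagine that the game is played to the end. Whatever the value of $J$, the cards show $N$ iid samples from $\mathcal D$, and the player is not told $J$. Thus $J$ is independent of the set $M$ of cards guessed wrongly, and the learner errs with probability
$$\Pr[J\in M]=\mathrm E\big[|M|\big]/N\le1/3.\tag{2}$$
■

## 3. Accuracy and Weak Learning

Vadhan (2017) also appeals to boosting to pass from the error $1/3$ of Definition 1 to an arbitrary error $\epsilon$. Our learner only needs a larger deck.

**Proposition 5** *Suppose that $\mathcal P^*$ is RRHS-refutable using $n$ equations. Then, given $n$ and $\epsilon\in(0,1/2)$, one can achieve success probability $1-\epsilon$ in Definition 1 with $O((n^2/\epsilon)\log(n/\epsilon))$ examples, in time $\mathrm{poly}(s,t,n,1/\epsilon)$.*

**Proof** While the set $R$ of unopened cards has size at least $6n$, apply Lemma 4 with $\ell=\lfloor|R|/(6n)\rfloor\ge|R|/(12n)$. Then guess the rest arbitrarily. After $r$ applications, the number of unopened cards is between $1$ and $Ne^{-r/(12n)}$, so $r\le12n\ln N$. By the equality in (2), the learner errs with probability at most $(12n^2\ln N+6n)/N$. This is at most $\epsilon$ for a suitable $N=O((n^2/\epsilon)\log(n/\epsilon))$. ■

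The usual $(\epsilon,\delta)$ form of PAC learning follows by standard repetition. Run this learner with $\epsilon/4$ in place of $\epsilon$, and fix its sample and coins to obtain a hypothesis. By Markov's inequality, that hypothesis has error at most $\epsilon/2$ with probability at least $1/2$. Generate $O(\log(1/\delta))$ such hypotheses, estimate their errors to within $\epsilon/4$ on fresh examples, and keep the best.

Theorem 3 also implies that weak and strong learning are polynomially equivalent. Any proof of the theorem must therefore do the work of a boosting theorem somewhere, and ours does it in Section 2.

**Corollary 6 (cf. Schapire (1990))** *Suppose that a learner for $\mathcal P$ with sample complexity $m$ satisfies Definition 1 with $(1+\alpha)/2$ in place of $2/3$, for a given $\alpha\in(0,1]$. Then $\mathcal P$ is PAC learnable with sample complexity $O(m^2/\alpha^6)$.*

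**Proof** Repeat Part 1 of Theorem 3 with $\lceil48/\alpha^2\rceil$ blocks of $\lceil2m/\alpha\rceil$ equations. A prediction is wrong with probability at most $1/2-\alpha/2$ on a satisfiable system, and at least $1/2-\alpha/4$ on random right-hand sides. With threshold $1/2-3\alpha/8$, Hoeffding's inequality bounds the refuter's error by $e^{-3/2}<1/3$. This refuter uses $O(m/\alpha^3)$ equations, and Part 2 applies. ■

Dedicated boosting algorithms give better parameters here, in particular a linear dependence on $m$.

## 4. Relation to Earlier Techniques

Several ingredients of our proof are known. What we believe to be new is the use of a refuter in Lemma 4, together with the proof and the quadratic bound that follow from it.

**Hybrids.** The function $f$ runs the refuter on a true prefix and a random suffix, and (1) divides a gap of $1/3$ among $n$ positions. Both ideas come from the argument of Yao (1982), as applied by Vadhan (2017). There the prefix is a random sample, which yields a small advantage on a typical example. Here the prefix consists of the player's own greedy mistakes, which yields high accuracy on a few examples of its choosing. Those examples can simply be set aside, so no hypotheses need to be combined.

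**Self-directed learning.** The card game is the self-directed model of Goldman, Rivest, and Schapire (1993) and Goldman and Sloan (1994). The closest algorithm we know in that model is due to Diakonikolas, Kontonis, Tzamos, and Zarifis (2023). They learn halfspaces by guessing the points of largest margin first, labelling a small fraction of the data with few mistakes, and repeating on the rest. Our repetition of Lemma 4 is the same device, which they describe as boosting for self-directed learners. Equation (2) is the classical leave-one-out argument, as used by Haussler, Littlestone, and Warmuth (1994).

**Containers.** Our greedy rule is a relative of the maximum-degree algorithm of Kleitman and Winston (1982), which underlies the hypergraph container method (Balogh, Morris, and Samotij, 2015; Saxton and Thomason, 2015). For a deterministic refuter, view the refuted $n$-tuples of candidates as the edges of a hypergraph. The true candidates form an independent set, $f(\sigma,e)$ is a normalized degree, and $\sigma$ plays the role of the fingerprint. We use no theorem from that literature.

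The table sets the two proofs of Part 2 side by side.

| | Vadhan (2017), with the cited tools | This paper |
|---|---|---|
| Using the refuter | next-bit predictor | greedy choice and inequality (1) |
| Reaching error $1/3$ | reweight examples and take majorities | set opened cards aside and repeat |
| Handling a fresh example | the booster's sampling analysis | the challenge is a random card |
| Sample complexity | $\mathrm{poly}(n)$ | less than $216n^2$ |
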